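# Calibrated trimming and the optimal rate of L-estimators of extreme Wang distortion risk measures for very heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a distribution has a very heavy tail, trimmed estimators of its extreme Wang distortion risk measures are usually corrected with an estimate of the tail index. We ask how much of this correction fixed weights can perform. We study linear combinations of order statistics with deterministic nonnegative weights, at an intermediate level with $k$ exceedances, for distortion functions whose derivative behaves like $s^{\alpha-1}$ at 0. For a tail index $\gamma\in(\alpha-1/2,\alpha)$, the relative error of the plug-in estimator decays with exponent $\alpha-\gamma$ in $k$, and uncorrected trimming or winsorising does not raise this exponent. Under the usual second-order and bias conditions, we raise it by a uniformly vanishing relative change in the weights of a trimmed estimator. If $\gamma$ is only known to lie in $(\gamma_1,\gamma_2)$, with $a=\alpha-\gamma_2\in(0,1/2)$ and $b=\alpha-\gamma_1$, the supremum of the attainable exponents is
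$$\frac{aK}{1+2a(K-1)},$$
where $K$ is the complete elliptic integral of the first kind with modulus $a/b$. The impossibility part already holds for exact Pareto distributions.

**AMS Subject Classifications:** 62G32, 62G30, 62G20, 41A30.

**Keywords:** calibration, exponential sum, heavy-tailed distribution, L-statistic, optimal rate, trimming, Wang distortion risk measure.

## 1 Introduction

A Wang distortion risk measure (DRM; Wang, 1996) is a weighted average of quantiles, and its natural estimators are weighted averages of order statistics. When the weights are fixed in advance, nonnegative and sum to one, the estimator is itself a Wang DRM of the empirical distribution. It is then monotone in every loss, equivariant under changes of location and scale, and additive over comonotone portfolios. Estimators used in regulatory practice are typically of this fixed-weight form; see Aichele et al. (2025), who also characterise the coherent ones.

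Very heavy tails are a problem for such estimators. With infinite variance, a sum of top order statistics has a slowly converging stable limit. Trimming restores a Gaussian limit, but around the wrong centre (Csörgő et al., 1986). The established remedy is to estimate the tail index and use it to reconstruct the missing part. This is done by Peng (2001) for the mean, by Necir and Meraghni (2009) for the Proportional Hazard premium, and by Necir et al. (2010) and Hill (2015) for the Tail-Value-at-Risk. Semiparametric estimators at extreme levels are studied by El Methni and Stupfler (2017) and Daouia et al. (2025).

Our starting point is El Methni and Stupfler (2018). They embed trimmed and winsorised estimators of extreme Wang DRMs in a class indexed by a function $\psi$, which selects the order statistics to be averaged. They then multiply each estimator by a correction factor computed from a tail index estimate. The corrected estimator no longer has fixed weights, and it depends again on the discarded observations when the Hill estimator is used. Their limit distributions cover moderately heavy tails only.

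This suggests a question which, to our knowledge, has not been asked. Could $\psi$ itself perform the correction, for a whole range of tail indices at once, and if so how well? A single tail index is easily matched by rescaling. Matching an interval of them means reproducing a Mellin transform after the largest observations have been removed.

We answer this question at intermediate levels, for distortion functions with power-like behaviour at 0. Under the usual second-order and bias conditions, fixed nonnegative weights can be faster than the plug-in estimator by a power of the number $k$ of exceedances. They cannot reach the rate $k^{-1/2}$, which is available once the tail index is estimated. We determine the optimal exponent exactly. We also give one estimator which is equivalent to the plug-in estimator for moderately heavy tails, and polynomially faster for very heavy tails up to any prescribed index below the boundary of finiteness. We know of no earlier fixed-weight estimator that improves on the plug-in exponent over an interval of very heavy tails.

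The construction borrows calibration of weights from survey sampling (Deville and Särndal, 1992). Its nodes are those of Zolotarev's rational approximation problem (see Akhiezer, 1990). Elliptic rates also occur when $1/x$ is approximated by exponential sums (Braess and Hackbusch, 2005), where the cost is the number of terms. Here the cost is the largest exponent used, which corresponds to the most extreme order statistic retained. Our lower bound tests a positive measure against squares, as in the classical theory of moments (Karlin and Studden, 1966).

Section 2 sets out the framework. Section 3 constructs the estimator and states the results. Section 4 evaluates the exponents on examples, and Section 5 discusses limitations. Appendices A and B contain the proofs.

## 2 Extreme Wang DRMs and L-estimators

Let $X_1,\dots,X_n$ be independent copies of a positive random variable $X$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. Let $q$ be its quantile function and $U(t)=q(1-1/t)$. Throughout, $k=n(1-\beta_n)$ is an integer with $k\to\infty$ and $k/n\to0$.

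A distortion function is a nondecreasing, right-continuous map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. The extreme Wang DRM at level $\beta_n$ and its plug-in (PL) estimator are
$$R_n=\int_0^1U\Big(\frac n{ks}\Big)dg(s),\qquad \widehat R^{\rm PL}_n=\int_0^1X_{n-\lfloor ks\rfloor,n}\,dg(s).$$
The following condition on $g$ is assumed in all results.

**Condition $\mathcal G(\alpha)$:** $\alpha>0$ and, for some $s_0\in(0,1]$, the restriction of $g$ to $(0,s_0]$ has a continuous positive derivative, with $\log g'(s)/\log s\to\alpha-1$ as $s\downarrow0$.

It holds with $\alpha=1$ for the Tail-Value-at-Risk (TVaR), $g(s)=s$, and for the Dual Power (DP) functions $g(s)=1-(1-s)^c$. It also holds for the Proportional Hazard function PH$(\alpha)$, $g(s)=s^\alpha$. It implies that $g(s)=s^{\alpha+o(1)}$ and that
$$\mathcal M(\gamma):=\int_0^1s^{-\gamma}dg(s)$$
is finite for $\gamma<\alpha$.

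We call $X$ Pareto with index $\gamma$ if $U(t)=t^\gamma$, in which case $R_n=(n/k)^\gamma\mathcal M(\gamma)$. Our positive results hold under the standard assumptions below.

**Condition $\mathcal H(\gamma)$:** $0<\gamma<\alpha$, and either $X$ is Pareto with index $\gamma$, or there are $\rho\le0$ and a function $A\to0$ of constant sign such that $\sqrt k\,A(n/k)=O(1)$ and
$$\forall x>0,\qquad\lim_{t\to\infty}\frac1{A(t)}\Big(\frac{U(tx)}{U(t)}-x^\gamma\Big)=x^\gamma\,\frac{x^\rho-1}\rho .$$
For $\rho=0$ the last fraction is read as $\log x$.

The integrability condition for asymptotic normality in El Methni and Stupfler (2018) amounts here to $\gamma<\alpha-1/2$. We call the tail *very heavy* when $\alpha-1/2<\gamma<\alpha$. For PH$(1/2)$ this covers every $\gamma\in(0,1/2)$.

Finally, an *L-estimator* is a statistic
$$T_n=\sum_{i=1}^nw_{i,n}X_{n-i+1,n}$$
with deterministic weights $w_{i,n}\ge0$. The weights may involve all $n$ observations and need not sum to one.

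## 3 Extreme Wang DRM estimation with fixed weights

### 3.1 The limits of trimming and winsorising

The uncorrected estimators of El Methni and Stupfler (2018) are the L-estimators
$$\widehat R_n(\psi_n)=\int_0^1X_{\lceil n\psi_n(s)\rceil,n}\,dg(s),\qquad\text{with }\ \beta_n\le\psi_n(s)\le1-(1-\beta_n)s. \tag{1}$$
The upper bound on $\psi_n$ allows weight to move only towards smaller observations. This rules out any gain in the exponent.

**Proposition 1.** *Let $\gamma>0$ and $\alpha-1/2<\gamma<\alpha$.*

*(i) Under $\mathcal H(\gamma)$, $\widehat R_n^{\rm PL}/R_n-1=O_{\mathbb P}(k^{-r})$ for every $r<\alpha-\gamma$.*

*(ii) If $X$ is Pareto with index $\gamma$ and $r>\alpha-\gamma$, no estimator of the form (1) has relative error $O_{\mathbb P}(k^{-r})$.*

### 3.2 First step: calibrating the weights

We delete the largest observations and adjust the remaining weights so that $\mathcal M$ is reproduced exactly at a slowly growing number of points.

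Fix $\theta,\delta\in(0,1)$ and $0<a<b$, with either $b\le\alpha$ or $a=\alpha$. Let $\lambda$ be the probability measure on $[a,b]$ with density proportional to $\{(c^2-a^2)(b^2-c^2)\}^{-1/2}$, and put
$$\tau=2\int\frac{d\lambda(c)}c,\qquad m=\lceil k^{1-\theta}\rceil,\qquad N=\Big\lfloor\frac{1-\delta}\tau\log\frac km\Big\rfloor .$$
Set $c_0=\alpha$, and define $c_1,\dots,c_N$ by $\lambda([a,c_j])=(j-1/2)/N$. Let $\phi_n(s)=\sum_{j=0}^Nx_js^{c_j}$, where the $x_j$ solve
$$\sum_{j=0}^Nx_j\int_{m/k}^{s_0}s^{c_i+c_j-\alpha}dg(s)=\int_0^{m/k}s^{c_i-\alpha}dg(s),\qquad 0\le i\le N. \tag{2}$$
The $c_j$ are distinct, so the matrix of this system is a positive definite Gram matrix once $m/k<s_0$. Define
$$dg_n(s)=\big(1+\phi_n(s)\mathbb I\{s\le s_0\}\big)\,\mathbb I\{s>m/k\}\,dg(s),\qquad \widehat R_n^{\rm Cal}=\int_0^1X_{n-\lfloor ks\rfloor,n}\,dg_n(s).$$
We call $\widehat R_n^{\rm Cal}$ the Cal-PL estimator. It ignores the $m$ largest observations and uses no estimate of $\gamma$. System (2) says that $\int s^{-\gamma}dg_n=\mathcal M(\gamma)$ at each $\gamma=\alpha-c_i$. In particular, $dg_n$ has total mass one.

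The accuracy of the calibration at other values of $\gamma$ is described by
$$H(u)=\int_0^{\min(u,a)}\frac{dt}{\sqrt{(1-t^2/a^2)(1-t^2/b^2)}},\qquad0<u\le b .$$
On $(0,a]$, the ratio $H(u)/u$ is increasing and larger than 1. On $[a,b]$ we have $H(u)=aK$, where
$$K=K(a/b)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-a^2t^2/b^2)}}>\frac\pi2 .$$

**Theorem 1.** *(i) We have $\sup_{0<s\le s_0}|\phi_n(s)|\to0$. Hence, for large $n$, $g_n$ is a distortion function and $\widehat R_n^{\rm Cal}$ is an L-estimator.*

*(ii) For every $u\in(0,b]$ and $\gamma=\alpha-u$,*
$$\Big|\int_0^1s^{-\gamma}dg_n(s)-\mathcal M(\gamma)\Big|\le(m/k)^{(1-\delta)H(u)+o(1)} .$$

Without $\phi_n$, the left-hand side would equal $(m/k)^{u+o(1)}$. For small $\delta$, a vanishing relative change of the weights therefore reduces the trimming bias by a power of $k$.

When $g$ is continuous, the Cal-PL estimator is given by the integral in (1) with $\psi_n=1-(1-\beta_n)\,g_n^{\leftarrow}\circ g$, where $g_n^{\leftarrow}$ is the generalised inverse of $g_n$. It escapes Proposition 1 because the upper bound on $\psi_n$ has been dropped.

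### 3.3 Second step: asymptotic behaviour of the estimator

For $u=\alpha-\gamma\in(0,b]$, define the exponents of the bias and of the stochastic error by
$$r_{\rm b}=(1-\delta)\,\theta H(u),\qquad r_{\rm s}=\tfrac12-\theta\max\big(\tfrac12-u,0\big).$$

**Theorem 2.** *Assume $\mathcal H(\gamma)$, with $u=\alpha-\gamma\le b$.*

*(i) For every $r<\min(r_{\rm b},r_{\rm s})$, we have $\widehat R_n^{\rm Cal}/R_n-1=O_{\mathbb P}(k^{-r})$.*

*(ii) Suppose that $u<1/2$, that $r_{\rm b}>r_{\rm s}$, and that $g'$ is regularly varying at 0. Let $\sigma_n=m^{-1/2}(k/m)^\gamma g(m/k)=k^{-r_{\rm s}+o(1)}$. Then*
$$\frac1{\sigma_n}\Big(\frac{\widehat R_n^{\rm Cal}}{R_n}-1\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{2\alpha^2\gamma^2}{(1-u)(1-2u)\,\mathcal M(\gamma)^2}\Big).$$

*(iii) If $u>1/2$ and $r_{\rm b}>1/2$, then $\sqrt k\,(\widehat R_n^{\rm Cal}-\widehat R_n^{\rm PL})/R_n\xrightarrow{\mathbb P}0$.*

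One choice of weights can serve both regimes.

**Corollary 1.** *Suppose that $g'$ is regularly varying at 0, and fix $\gamma_2\in(0,\alpha)$. Take $[a,b]=[\alpha,2\alpha]$, with $\theta$ and $1-\delta$ close enough to 1. Then, for every distribution satisfying $\mathcal H(\gamma)$ with $\gamma\le\gamma_2$:*

- *if $\gamma<\alpha-1/2$, the conclusion of Theorem 2(iii) holds;*
- *if $\gamma>\alpha-1/2$, the conclusion of Theorem 2(ii) holds, and $r_{\rm s}>\alpha-\gamma$.*

### 3.4 Final step: the optimal rate

We now optimise the worst exponent over a range of tail indices. This is the main result.

**Theorem 3.** *Let $0\le\gamma_1<\gamma_2$ and $\alpha-1/2<\gamma_2<\alpha$. Put $a=\alpha-\gamma_2$, $b=\alpha-\gamma_1$, $K=K(a/b)$ and*
$$\theta^*=\frac1{1+2a(K-1)},\qquad r^*=\frac{aK}{1+2a(K-1)} .$$

*(i) Let $0<r<r^*$. The Cal-PL estimator with these $a,b$, with $\theta=\theta^*$ and with $\delta<1-r/r^*$ has relative error $O_{\mathbb P}(k^{-r})$ for every distribution satisfying $\mathcal H(\gamma)$ with $\gamma\in[\gamma_1,\gamma_2]$.*

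*(ii) Let $r>r^*$. No L-estimator has relative error $O_{\mathbb P}(k^{-r})$ for every Pareto distribution with index in $(\gamma_1,\gamma_2)$.*

Since $K>1$ and $a<1/2$, we always have
$$a<r^*<\tfrac12 .$$
The left-hand end is the worst exponent of the PL estimator over the range. The right-hand end is attained by $X_{n-k,n}\,\mathcal M(\widehat\gamma_n)$, with $\widehat\gamma_n$ the Hill estimator (El Methni and Stupfler, 2017). The gap $1/2-r^*$ is therefore the exact cost of fixing nonnegative weights in advance.

Part (ii) requires no uniformity in $\gamma$. The exponent $r^*$ depends on $g$ only through $\alpha$.

## 4 Numerical illustration

Table 1 evaluates the formulas of Theorem 3. The second, fourth and fifth rows use ranges from the simulation study of El Methni and Stupfler (2018). The last column gives the exponent of the number $m\approx k^{1-\theta^*}$ of deleted observations.

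| Risk measure | Range of $\gamma$ | $K$ | PL exponent $a$ | Optimal exponent $r^*$ | $1-\theta^*$ |
|---|---|---|---|---|---|
| TVaR, DP | $(0,\,0.75)$ | 1.596 | 0.250 | 0.307 | 0.230 |
| TVaR, DP | $(0.5,\,0.75)$ | 1.686 | 0.250 | 0.314 | 0.255 |
| TVaR, DP | $(0,\,0.9)$ | 1.575 | 0.100 | 0.141 | 0.103 |
| PH(1/2) | $(0.1,\,0.24)$ | 1.793 | 0.260 | 0.330 | 0.292 |
| PH(1/2) | $(0.25,\,0.35)$ | 1.751 | 0.150 | 0.214 | 0.184 |

Table 1: Worst-case exponents over a range of tail indices.

The first two rows show that the lower end of the range matters little. Most of the gain comes from knowing an upper bound on $\gamma$.

## 5 Discussion and forthcoming studies

Part of the correction for trimming can be placed in the weights, and Theorem 3 measures that part. The resulting estimator is a Wang DRM of the empirical distribution, and it does not depend on a polynomially growing number of the largest losses.

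The results are asymptotic, and we make no finite-sample claim. The number of calibration points grows slowly: it is about $0.13\log k$ in the second row of Table 1. We have identified the optimal exponent, but not the factors of order $k^{o(1)}$. The lower bound uses the nonnegativity of the weights, and the optimal rate with signed weights is left open. Extrapolation to levels beyond the sample is not considered.

## References

Aichele, M., Cialenco, I., Jelito, D., Pitera, M., 2025. Coherent estimation of risk measures. arXiv:2510.05809.

Akhiezer, N., 1990. Elements of the theory of elliptic functions. American Mathematical Society.

Borwein, P., Erdélyi, T., Zhang, J., 1994. Müntz systems and orthogonal Müntz–Legendre polynomials. Transactions of the American Mathematical Society 342, 523–542.

Braess, D., Hackbusch, W., 2005. Approximation of $1/x$ by exponential sums in $[1,\infty)$. IMA Journal of Numerical Analysis 25, 685–697.

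Csörgő, S., Horváth, L., Mason, D., 1986. What portion of the sample makes a partial sum asymptotically stable or normal? Probability Theory and Related Fields 72, 1–16.

Daniels, H., 1945. The statistical theory of the strength of bundles of threads. I. Proceedings of the Royal Society A 183, 405–435.

Daouia, A., Stupfler, G., Usseglio-Carleve, A., 2025. Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. TSE Working Paper 1565.

de Haan, L., Ferreira, A., 2006. Extreme value theory: an introduction. Springer.

Deville, J.-C., Särndal, C.-E., 1992. Calibration estimators in survey sampling. Journal of the American Statistical Association 87, 376–382.

El Methni, J., Stupfler, G., 2017. Extreme versions of Wang risk measures and their estimation for heavy-tailed distributions. Statistica Sinica 27, 907–930.

El Methni, J., Stupfler, G., 2018. Improved estimators of extreme Wang distortion risk measures for very heavy-tailed distributions. Econometrics and Statistics 6, 129–148.

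Erdélyi, T., 2017. Inequalities for exponential sums. Sbornik: Mathematics 208, 433–464.

Hill, J.B., 2015. Expected shortfall estimation and Gaussian inference for infinite variance time series. Journal of Financial Econometrics 13, 1–44.

Karlin, S., Studden, W., 1966. Tchebycheff systems: with applications in analysis and statistics. Interscience.

Necir, A., Meraghni, D., 2009. Empirical estimation of the proportional hazard premium for heavy-tailed claim amounts. Insurance: Mathematics and Economics 45, 49–58.

Necir, A., Rassoul, A., Zitikis, R., 2010. Estimating the conditional tail expectation in the case of heavy-tailed losses. Journal of Probability and Statistics, Article 596839.

Peng, L., 2001. Estimating the mean of a heavy tailed distribution. Statistics and Probability Letters 52, 255–264.

Wang, S., 1996. Premium calculation by transforming the layer premium density. ASTIN Bulletin 26, 71–92.

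## Appendix A: Preliminary results and their proofs

The letter $C$ denotes constants independent of $n$. Let $\mu$ be the image of $s^{-\alpha}dg(s)$ under $y=\log(1/s)$. It is a measure on $[0,\infty)$, finite on bounded sets, and
$$\mathcal M(\alpha-u)=\int e^{-uy}d\mu(y),\qquad u>0 .$$
Beyond $y_0=\log(1/s_0)$, it has a continuous positive density $p$ with $\log p(y)=o(y)$.

The first lemma concerns the nodes $c_1,\dots,c_N$ of an arbitrary interval $[a,b]\subset(0,\infty)$, through the product
$$B_N(z)=\prod_{j=1}^N\frac{c_j-z}{c_j+z}.$$

**Lemma 1.** *As $N\to\infty$:*

*(i) $2\sum_{j=1}^N1/c_j=N(\tau+o(1))$;*

*(ii) $|B_N(u)|\le e^{-N\tau H(u)+o(N)}$ for each $u\in(0,b]$;*

*(iii) $|B_N(z)|\ge e^{-N\tau aK-o(N)}$ uniformly on compact subsets of $\{\operatorname{Re}z>0\}\setminus[a,b]$.*

**Proof of Lemma 1.** The empirical measure of the nodes converges weakly to $\lambda$, which gives (i). Put
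$$G(z)=\int\log\Big|\frac{c+z}{c-z}\Big|\,d\lambda(c).$$
The density of $\lambda$ belongs to $L^{3/2}$, so $G$ is continuous. In the right half-plane it is harmonic off $[a,b]$, and it vanishes on the imaginary axis and at infinity.

Off $\pm[a,b]$, $G$ is locally the real part of a holomorphic function with derivative
$$\int\frac{2c\,d\lambda(c)}{c^2-z^2}=\frac\tau{\sqrt{(1-z^2/a^2)(1-z^2/b^2)}} .$$
Indeed, the substitution $t=c^2$ turns the integral into a multiple of the Stieltjes transform of the arcsine law on $[a^2,b^2]$, and $z=0$ identifies the constant. The boundary values of this derivative on $(a,b)$ are purely imaginary. Hence $G=\tau H$ on $(0,b]$. The maximum principle gives $G\le\tau aK$ in the right half-plane.

For (ii), use weak convergence and the fact that the kernel of $G$ is nonnegative and lower semicontinuous. For (iii), note that $-N^{-1}\log|B_N|\to G$ uniformly on the compact sets in question. ∎

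The second lemma says where an exponential sum carries its mass. Inequalities of this kind are classical; see Borwein et al. (1994) and Erdélyi (2017).

**Lemma 2.** *Let $c_0,\dots,c_N>\sigma>0$ be distinct, let $P(y)=\sum_jx_je^{-c_jy}$, and let $\|\cdot\|$ be the norm of $L^2(0,\infty)$. Then*
$$\sup_{y\ge0}P(y)^2\le2\Big(\sum_jc_j\Big)\|P\|^2,\qquad\|e^{\sigma y}P\|\le\|P\|\prod_j\frac{c_j+\sigma}{c_j-\sigma}.$$

**Proof of Lemma 2.** The functions with Laplace transforms
$$\frac{\sqrt{2c_j}}{z+c_j}\prod_{i<j}\frac{z-c_i}{z+c_i}$$
form an orthonormal basis of the span of the $e^{-c_jy}$. Their values at 0 are $\sqrt{2c_j}$. The Cauchy–Schwarz inequality gives the first bound at $y=0$, and translation invariance of the span gives it at every $y\ge0$.

The Laplace transform of $P$ is $S(z)/\prod_j(c_j+z)$, where $S$ is a polynomial of degree at most $N$. The function $F(z)=S(z)/\prod_j(c_j-z)$ has the same modulus on the imaginary axis and belongs to the Hardy space of the left half-plane. Its $L^2$ norm on $\operatorname{Re}z=-\sigma$ is therefore at most its norm on the axis. On that line,
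$$\Big|\frac{c_j-z}{c_j+z}\Big|\le\frac{c_j+\sigma}{c_j-\sigma}.$$
Plancherel's theorem gives the second bound. ∎

The third lemma is the core of the lower bound. A nonnegative measure which reproduces the transform of $\mu$ accurately must charge distant points.

**Lemma 3.** *Let $0<a<b$, $r>0$ and $\ell=\ell_n\to\infty$. Let $\nu_n$ be nonnegative measures on $\mathbb R$ with finite supports, and set*
$$f_n(z)=\int e^{-zy}d(\nu_n-\mu)(y).$$
*Assume that $|f_n(u)|\le e^{-r\ell+o(\ell)}$ for each $u\in(a,b)$. Then, whenever $0<d<r/(aK(a/b))$,*
$$\nu_n\big((d\ell,\infty)\big)\ge e^{-o(\ell)} .$$

**Proof of Lemma 3.** *Step 1: a uniform bound.* By continuity, choose $a<a''<a'<b'<b''<b$ and $r'<r''<r$ such that $d<r'/(a'K(a'/b'))$. Let $\Omega$ be the disc with diameter $I=[a'',b'']$. On its closure, $|e^{-zy}|\le e^{-a''y}+e^{-b''y}$. Since $\nu_n\ge0$, it follows that $|f_n|\le C$ there, with $C\ge1$.

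The set $E_n=\{u\in I:|f_n(u)|>e^{-r''\ell}\}$ has Lebesgue measure $|E_n|\to0$, by dominated convergence. For nonreal $\zeta\in\Omega$, let $\omega(\zeta)$ be the harmonic measure of $I$ in the half-disc containing $\zeta$. By comparison with a half-plane, the harmonic measure of $E_n$ is at most
$$e_n(\zeta)=\min\big(1,|E_n|/(\pi|\operatorname{Im}\zeta|)\big).$$
Subharmonicity of $\log|f_n|$ gives
$$\log|f_n(\zeta)|\le\log C-r''\ell\,\big(\omega(\zeta)-e_n(\zeta)\big).$$

Choose $\eta\in(0,a'/2)$ so small that the closed $3\eta$-neighbourhood of $[a',b']$ lies in $\Omega$ and $\inf\omega>r'/r''$ on it. Average the last inequality over discs of radius $\eta$. The averages of $e_n$ tend to 0 uniformly in the centre. Renaming $a',b',r'$ as $a,b,r$, we obtain for large $n$
$$|f_n(z)|\le e^{-r\ell}\quad\text{whenever }\operatorname{dist}(z,[a,b])\le2\eta, \tag{3}$$
and we still have $d<r/(aK)$.

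*Step 2: a test function.* Pick $d<d_1<r/(aK)$, and then $\varepsilon>0$ small. Set $N=\lfloor d_1\ell/(2\tau)\rfloor$, $M=\lceil\varepsilon N\rceil$ and
$$\widehat Q(z)=B_N(z)\Big(\frac a{a+z}\Big)^M,\qquad Q(t)=\frac1{2\pi i}\oint_\Gamma\widehat Q(z)e^{zt}dz,\qquad v(y)=Q(y/2)^2 .$$
Here $\Gamma$ is the boundary of the $\eta$-neighbourhood of $[-b,-a]$. The function $Q$ is real on $\mathbb R$, so $v\ge0$ on the whole line. The Laplace transform of its restriction to $[0,\infty)$ is $\widehat Q$.

Since $B_N(-z)=1/B_N(z)$, Lemma 1(iii) yields
$$\max_\Gamma|\widehat Q|^2\le\exp\{d_1aK\ell+2M\log(a/\eta)+o(\ell)\}.$$
We fix $\varepsilon$ so small that this is at most $e^{(r-2\kappa)\ell}$ for some $\kappa>0$ and all large $n$. For $0\le\sigma\le\eta$,
$$\int e^{-\sigma y}v\,d(\nu_n-\mu)=\frac1{(2\pi i)^2}\oint_\Gamma\oint_\Gamma\widehat Q(z)\widehat Q(z')\,f_n\Big(\sigma-\frac{z+z'}2\Big)dz\,dz' .$$
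The argument of $f_n$ lies within $2\eta$ of $[a,b]$. By (3), for large $n$,
$$\Big|\int e^{-\sigma y}v\,d(\nu_n-\mu)\Big|\le e^{-\kappa\ell}\qquad(0\le\sigma\le\eta). \tag{4}$$

*Step 3: localisation.* Fix $\sigma>0$ with $\sigma<\min(\eta,\varepsilon a/16,\kappa/d_1)$. For $z=\sigma+i\xi$, write $x=\xi^2/(a^2+\xi^2)$. For each $c\in[a,b]$,
$$\Big|\frac{c-z}{c+z}\Big|^2\Big(\frac{c+\sigma}{c-\sigma}\Big)^2=1+\frac{\xi^2}{(c+\sigma)^2+\xi^2}\cdot\frac{4c\sigma}{(c-\sigma)^2}\le e^{16\sigma x/a}.$$
Moreover, $|a/(a+z)|^2\le1-x\le e^{-x}$, and $16N\sigma/a\le M-2$ for large $n$. Therefore $|\widehat Q(z)|\le B_N(\sigma)(1-x)$. On the imaginary axis, $|\widehat Q|\le1-x$.

We also have $B_N(\sigma)\le\exp(-2\sigma\sum_{j=1}^N1/c_j)$. Laplace inversion on these two lines gives, for $y\ge0$,
$$v(y)\le C\min\big(1,e^{\sigma(y-Y_n)}\big),\qquad Y_n=4\sum_{j=1}^N\frac1{c_j}=(d_1+o(1))\ell . \tag{5}$$

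Take $d<d_2<d_1$ and $\sigma'=\sigma d_2/d_1<\sigma$. By (5), $v(y)\le Ce^{\sigma'(y-Y_n)}$ on $[0,\infty)$, and hence
$$\int e^{-\sigma y}v\,d\mu\le e^{-\sigma d_2\ell+o(\ell)} .$$
By (4) and the inequality $\sigma d_2<\kappa$, the same bound holds with $\nu_n$ in place of $\mu$. Thus
$$\int_{(-\infty,d\ell]}v\,d\nu_n\le e^{-\sigma(d_2-d)\ell+o(\ell)} . \tag{6}$$

*Step 4: total mass.* By Plancherel's theorem,
$$\int_0^\infty v(y)\,dy=\frac1\pi\int_{\mathbb R}(1+\xi^2/a^2)^{-M}d\xi\ge C^{-1}M^{-1/2}.$$
The contribution of $[0,y_0]$ is exponentially small in $\ell$, by (5). So is that of $[C_1\ell,\infty)$ for a large constant $C_1$, because the contour integral gives $v(y)\le Ce^{r\ell-(a-\eta)y}$ for $y\ge0$. On the remaining interval, $p\ge e^{-o(\ell)}$. Hence $\int v\,d\mu\ge e^{-o(\ell)}$.

By (4) with $\sigma=0$, we get $\int v\,d\nu_n\ge e^{-o(\ell)}$. Subtracting (6) and using $v\le C$ on $[0,\infty)$ completes the proof. ∎

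The last two lemmas relate these deterministic statements to the sample. Write $X_{n-i+1,n}=U(1/V_i)$, where $V_1\le\dots\le V_n$ are uniform order statistics.

We use two standard facts. First, $\mathbb E|nV_i-i|\le2\sqrt i$. Second, for $D\ge1$, the event $\{nV_i\ge i/D\text{ for all }i\}$ has probability $1-1/D$ (Daniels, 1945). On that event,
$$|(nV_i/i)^{-\gamma}-1|\le\gamma D^{\gamma+1}|nV_i/i-1|.$$
Markov's inequality then shows that, for deterministic $b_{i,n}\ge0$,
$$\sum_ib_{i,n}\,|(nV_i/i)^{-\gamma}-1|=O_{\mathbb P}\Big(\sum_ib_{i,n}\,i^{-1/2}\Big), \tag{7}$$
with constants which do not depend on the $b_{i,n}$.

**Lemma 4.** *Assume $\mathcal H(\gamma)$ and put $\Delta_n(s)=X_{n-\lfloor ks\rfloor,n}/U(n/k)-s^{-\gamma}$. Then $R_n/U(n/k)=\mathcal M(\gamma)+O(k^{-1/2})$. For every $\eta>0$, uniformly in $s\in(0,1]$,*
$$\Delta_n(s)=(nV_{\lfloor ks\rfloor+1}/k)^{-\gamma}-s^{-\gamma}+O_{\mathbb P}(k^{-1/2})\,s^{-\gamma-\eta}. \tag{8}$$
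*For deterministic finite measures $\pi_n$ on $(0,1]$,*
$$\int|\Delta_n|\,d\pi_n=O_{\mathbb P}\Big(k^{-1/2}\int s^{-\gamma-1/2}d\pi_n(s)\Big), \tag{9}$$
*with constants which do not depend on $\pi_n$.*

**Proof of Lemma 4.** The uniform second-order inequality (de Haan and Ferreira, 2006, Theorem 2.3.9) implies that, for every $\eta>0$, all large $t$ and all $0<x\le2$,
$$|U(t/x)/U(t)-x^{-\gamma}|\le C|A(t)|\,x^{-\gamma-\eta}.$$
In the Pareto case the left-hand side is zero. Take $t=n/k$. Integrating against $dg$, with $\eta<\alpha-\gamma$, gives the first assertion.

Next take $x=nV_i/k$ with $i=\lfloor ks\rfloor+1$. With probability at least $1-1/D-o(1)$, we have $s/D\le x\le2$ for all $s$. This proves (8).

For (9), use (8) with $\eta=1/2$. If $ks\ge1$, then
$$|x^{-\gamma}-s^{-\gamma}|\le s^{-\gamma}\big\{|(nV_i/i)^{-\gamma}-1|+\gamma/(ks)\big\},$$
and (7) applies. If $ks<1$, then $|x^{-\gamma}-s^{-\gamma}|\le D^\gamma s^{-\gamma}(ks)^{-1/2}$ on the same event. ∎

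**Lemma 5.** *Let $X$ be Pareto with index $\gamma\in(0,\alpha)$. Let $T_n$ be an L-estimator with weights $w_i=w_{i,n}$ such that $T_n/R_n-1=O_{\mathbb P}(k^{-r})$, where $0<r\le1/2$. Put*
$$\mathcal M_n(\gamma)=\sum_{i=1}^nw_i(k/i)^\gamma,\qquad S_n(\gamma)=\sum_{i=1}^nw_i(k/i)^\gamma i^{-1/2}.$$
*Then $S_n(\gamma)+|\mathcal M_n(\gamma)-\mathcal M(\gamma)|=O(k^{-r}\log k)$.*

**Proof of Lemma 5.** For large $n$ there is a deterministic interval $J_n$, of length at most $Ck^{-r}(n/k)^\gamma$, such that $\mathbb P(T_n\in J_n)\ge1/2$. We may assume $k\le n/2$. Fix $j\le k$ and put $W_j=\sum_{i\le j}w_i$.

The ratio $Z=V_j/V_{2j}$ has the Beta$(j,j)$ distribution, whose density is at most $2\sqrt j$. It is independent of the collection formed by

- the ratios $V_i/V_j$ for $i<j$;
- the ratios $(V_i-V_j)/(V_{2j}-V_j)$ for $j<i<2j$;
- the variables $V_{2j},\dots,V_n$.

Given this collection, every $V_i$ is nondecreasing in $Z$, and $V_i$ is proportional to $Z$ for $i\le j$. Since the weights are nonnegative,
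$$-\frac{\partial T_n}{\partial Z}\ge\frac\gamma Z\sum_{i\le j}w_iV_i^{-\gamma}\ge\gamma W_jV_{2j}^{-\gamma}.$$
Markov's inequality gives $\mathbb P(V_{2j}>8j/n)\le1/4$. When $W_j>0$, it follows that
$$\frac14\le\frac{2\sqrt j\,|J_n|\,(8j/n)^\gamma}{\gamma W_j}.$$
Thus $W_j(k/j)^\gamma j^{-1/2}\le Ck^{-r}$ for all $j\le k$.

Summing over dyadic blocks of indices $i\le k$, and using $i^{-1/2}\le k^{-1/2}$ for the other indices, we find
$$S_n(\gamma)\le Ck^{-r}\log k+k^{-1/2}\mathcal M_n(\gamma).$$
On the other hand, (7) gives $(k/n)^\gamma T_n=\mathcal M_n(\gamma)+O_{\mathbb P}(S_n(\gamma))$. Together with the assumption, this yields
$$|\mathcal M_n(\gamma)-\mathcal M(\gamma)|\le C\big(k^{-r}+S_n(\gamma)\big).$$
The last two inequalities show that $\mathcal M_n(\gamma)$ is bounded, and the result follows. ∎

## Appendix B: Proofs of the main results

Throughout, $u=\alpha-\gamma$. For $0<t\le1$ and $\epsilon>0$, bounding $s^{-\gamma-1/2}$ by a multiple of $s^{-\alpha+\epsilon}$ on $[t,1]$ gives
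$$\int_{[t,1]}s^{-\gamma-1/2}dg(s)\le\mathcal M(\alpha-\epsilon)\,t^{-\max(1/2-u,\,0)-\epsilon}. \tag{10}$$

**Proof of Proposition 1.** (i) By Lemma 4,
$$(\widehat R_n^{\rm PL}-R_n)/U(n/k)=\int\Delta_n\,dg+O(k^{-1/2}).$$
By (9) and (10), the range $s\ge1/k$ contributes $O_{\mathbb P}(k^{-u+\epsilon})$ for every $\epsilon>0$. On $s<1/k$ we have $|\Delta_n(s)|=O_{\mathbb P}(1)s^{-\gamma}$ uniformly, because $X_{n,n}/U(n/k)=O_{\mathbb P}(k^{\gamma})$ up to a factor $k^{\epsilon}$, by (8). Allowing for this factor, the contribution of this range is also $O_{\mathbb P}(k^{-u+\epsilon})$ for every $\epsilon>0$, since $\int_0^{1/k}s^{-\gamma}dg=k^{-u+o(1)}$.

(ii) We may assume $r\le1/2$. In (1), the point $s$ is assigned to an observation whose rank from the top is at least $\max(ks,1)$. Therefore
$$\mathcal M(\gamma)-\mathcal M_n(\gamma)\ge\int_0^1\big\{s^{-\gamma}-\max(s,1/k)^{-\gamma}\big\}dg(s)\ge(2^\gamma-1)k^\gamma g\Big(\frac1{2k}\Big)=k^{-u+o(1)} .$$
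If the relative error were $O_{\mathbb P}(k^{-r})$ with $r>u$, this would contradict Lemma 5. ∎

**Proof of Theorem 1.** (i) Put $Y=\log(k/m)$ and $P(y)=\phi_n(e^{-y})$. Let $\|\cdot\|$ now denote the norm of $L^2(y_0,\infty)$. Choose $\sigma\in(0,a)$ with $(1-\delta)/(1-\sigma/a)<1-\delta/2$. All the $c_j$ are at least $a$, and $N\tau\le(1-\delta)Y$. By Lemma 1(i), for large $n$,
$$\sum_{j=0}^N\log\frac{c_j+\sigma}{c_j-\sigma}\le\frac{\sigma}{1-\sigma/a}\sum_{j=0}^N\frac2{c_j}\le\sigma(1-\delta/2)Y .$$
Lemma 2, translated by $y_0$, gives $\|e^{\sigma y}P\|\le Ce^{\sigma(1-\delta/2)Y}\|P\|$. Using the Cauchy–Schwarz inequality and $\log p(y)=o(y)$, we deduce
$$\int_Y^\infty P^2\,dy\le Ce^{-\sigma\delta Y}\|P\|^2,\qquad\int_Y^\infty|P|\,p\,dy\le e^{-\sigma\delta Y/2+o(Y)}\|P\| .$$
The first bound and the inequality $\inf_{[y_0,Y]}p\ge e^{-o(Y)}$ imply
$$\int_{y_0}^YP^2p\,dy\ge e^{-o(Y)}\|P\|^2 .$$

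Multiplying equation $i$ of (2) by $x_i$ and summing gives
$$\int_{y_0}^YP^2p\,dy=\int_Y^\infty Pp\,dy .$$
Hence $\|P\|\le e^{-\sigma\delta Y/2+o(Y)}$. The first inequality of Lemma 2 now yields $\sup_{y\ge y_0}|P(y)|\le C\sqrt Y\,\|P\|\to0$.

(ii) Let $f(z)=\int s^{z-\alpha}d(g_n-g)(s)$, which is holomorphic on $\operatorname{Re}z>0$. By (i), $|d(g_n-g)|\le dg$ for large $n$. Hence $|f|\le\mathcal M(\alpha-\epsilon)$ on $\operatorname{Re}z\ge\epsilon$, for any $0<\epsilon<\min(u,a/2)$.

By (2), $f$ vanishes at $c_1,\dots,c_N$. Dividing by the corresponding Blaschke factors of this half-plane and applying the maximum principle, we get
$$|f(u)|\le\mathcal M(\alpha-\epsilon)\prod_{j=1}^N\frac{|u-c_j|}{u+c_j-2\epsilon}\le\mathcal M(\alpha-\epsilon)\,(1-2\epsilon/a)^{-N}|B_N(u)| .$$
Since $\epsilon$ is arbitrarily small, Lemma 1(ii) gives $|f(u)|\le e^{-N\tau H(u)+o(N)}$. It remains to note that $N\tau=(1-\delta)Y+O(1)$. ∎

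**Proof of Theorem 2.** By Lemma 4 and Theorem 1(ii),
$$\frac{\widehat R_n^{\rm Cal}-R_n}{U(n/k)}=\int\Delta_n\,dg_n+O\big(k^{-r_{\rm b}+o(1)}\big)+O(k^{-1/2}), \tag{11}$$
and $R_n/U(n/k)\to\mathcal M(\gamma)$. For large $n$, $dg_n\le2\,\mathbb I\{s>m/k\}\,dg$.

(i) By (9) and (10), the integral in (11) is $O_{\mathbb P}(k^{-r_{\rm s}+\epsilon})$ for every $\epsilon>0$. Since $r_{\rm s}\le1/2$, the claim follows.

(ii) Here $r_{\rm s}<\min(r_{\rm b},1/2)$, so both remainders in (11) are $o(\sigma_n)$. The remainder in (8), integrated against $dg_n$ with $\eta<u$, is $O_{\mathbb P}(k^{-1/2})=o_{\mathbb P}(\sigma_n)$.

Fix $S>1$ and substitute $s=tm/k$. Represent the $V_i$ as ratios of partial sums of exponential variables. Donsker's theorem and the delta method show that
$$\sqrt m\,\big\{(nV_{\lfloor mt\rfloor+1}/m)^{-\gamma}-t^{-\gamma}\big\}$$
converges weakly on $[1,S]$ to $-\gamma t^{-\gamma-1}W(t)$, where $W$ is a standard Brownian motion.

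The index of regular variation of $g'$ is necessarily $\alpha-1$. By Karamata's theorem and Theorem 1(i), the density of $dg_n(tm/k)/g(m/k)$ converges uniformly on $(1,S]$ to $\alpha t^{\alpha-1}$. Consequently,
$$\frac1{\sigma_n}\int_{m/k}^{Sm/k}\Delta_n\,dg_n\xrightarrow{d}-\alpha\gamma\int_1^St^{u-2}W(t)\,dt .$$

By (9) and Karamata's theorem, the integral over $s>Sm/k$ is $O_{\mathbb P}(S^{u-1/2}\sigma_n)$ as $n\to\infty$, with constants independent of $S$. We may therefore let $S\to\infty$. The limit is centred Gaussian with variance
$$\alpha^2\gamma^2\iint_{[1,\infty)^2}\min(s,t)(st)^{u-2}ds\,dt=\frac{2\alpha^2\gamma^2}{(1-u)(1-2u)} .$$
Dividing by $\mathcal M(\gamma)$ gives the stated limit.

(iii) By Theorem 1(ii),
$$\frac{\widehat R_n^{\rm Cal}-\widehat R_n^{\rm PL}}{U(n/k)}=\int\Delta_n\,d(g_n-g)+o(k^{-1/2}).$$
Since $u>1/2$, the function $s^{-\gamma-1/2}$ is $dg$-integrable. Theorem 1(i) and dominated convergence give $\int s^{-\gamma-1/2}|d(g_n-g)|\to0$. Apply (9) to conclude. ∎

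**Proof of Corollary 1.** Put $u_0=\alpha-\gamma_2$ and $\epsilon_0=H(u_0)/u_0-1>0$. For $u\in[u_0,\alpha)$ we have $H(u)\ge(1+\epsilon_0)u$. Choose $\theta$ and $\delta$ so that
$$(1-\delta)\theta(1+\epsilon_0)\ge1+\epsilon_0/2\qquad\text{and}\qquad1-\theta<\epsilon_0u_0 .$$
Then
$$r_{\rm b}\ge u+\epsilon_0u_0/2>u+(1-\theta)/2\ge r_{\rm s}.$$
If $u>1/2$, then $r_{\rm s}=1/2$ and Theorem 2(iii) applies. If $u<1/2$, then Theorem 2(ii) applies, and $r_{\rm s}=u+(1-\theta)(1/2-u)>u$. ∎

**Proof of Theorem 3.** (i) For $u\in[a,b]$ and $\theta=\theta^*$,
$$r_{\rm b}=(1-\delta)\theta^*aK=(1-\delta)r^*>r,\qquad r_{\rm s}\ge\tfrac12-\theta^*\big(\tfrac12-a\big)=r^*>r .$$
Theorem 2(i) gives the result.

(ii) Suppose that an L-estimator has relative error $O_{\mathbb P}(k^{-r})$ for every Pareto distribution with index in $(\gamma_1,\gamma_2)$. Since $r^*<1/2$, it is enough to treat $0<r\le1/2$ and to show that $r\le r^*$.

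Let $\nu_n$ give mass $w_i(k/i)^\alpha$ to the point $\log(k/i)$, for $1\le i\le n$. Then
$$\int e^{-uy}d\nu_n(y)=\mathcal M_n(\alpha-u).$$
By Lemma 5, the hypothesis of Lemma 3 holds with $\ell=\log k$. For every $0<d<r/(aK)$, it follows that
$$\sum_{i<k^{1-d}}w_i(k/i)^\alpha\ge k^{-o(1)} . \tag{12}$$

Now take $a<u<\min(b,1/2)$ and $\gamma=\alpha-u$. For $i<k^{1-d}$,
$$(k/i)^\alpha=(k/i)^{\gamma+1/2}(k/i)^{u-1/2}\le k^{1/2-d(1/2-u)}\,(k/i)^\gamma\,i^{-1/2}.$$
By Lemma 5, the left-hand side of (12) is therefore at most
$$k^{1/2-d(1/2-u)}S_n(\gamma)\le k^{1/2-r-d(1/2-u)+o(1)} .$$
Hence $r+d(1/2-u)\le1/2$. Letting $u\downarrow a$ and $d\uparrow r/(aK)$ gives
$$r\Big(1+\frac{1-2a}{2aK}\Big)\le\frac12 ,$$
which is $r\le r^*$. ∎
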